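\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE\bf A Short Proof of the Regret Bounds for\\
Distributed Charging Control of Electric Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Ma, Gupta, and Topcu on
charging electric vehicles (EVs) with one-way communication: the regret
bound for their optimistic update, and the resulting guarantee for the
distribution company. The proof is a single induction, based on the fact
that a customer has no regret today against the profile she uses today.
It needs no regret decomposition, auxiliary minimizers, or convex
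conjugates. Their tracking bound follows from the same inequality once a
projection missing from the printed update is restored. Two examples show
that this correction is necessary.
\end{abstract}

\begin{IEEEkeywords}
Charging control, electric vehicles, online learning, optimistic mirror
descent, tracking regret
\end{IEEEkeywords}

\section{Introduction}

A distribution company would like EVs to charge when other demand is low,
without negotiating a schedule with their owners every day. Ma, Gupta, and
Topcu \cite{mgt} showed that it is enough to publish past loads. If the
customers respond to a suitable price with a form of optimistic mirror
descent (OMD), then the company does as well in the long run as with the
best fixed schedule. This is their main result
\cite[Props.~III.1 and III.2]{mgt}. It is extended in
\cite[Thm.~IV.1]{mgt} to a comparison with the best schedule for each day.

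This paper makes two contributions. The first is a proof of the main
result, with the same constants and for any differentiable strongly convex
regularizer. We view the regularized regret after $k$ days as a function
$\Phi_k(y)$ of the comparator $y$. The profile $x^k$ used on day $k$
maximizes $\Phi_k$ up to an error $e_k$ caused by imperfect prediction,
and day $k$ adds nothing to the regret against $x^k$. Thus
\[
\Phi_k(y)\le\Phi_k(x^k)+e_k=\Phi_{k-1}(x^k)+e_k,
\]
and iterating this line gives the bound. The second contribution is to
deduce the tracking bound from the static one, so that it needs no
analysis of its own. Here the statement has to be corrected. The proof in
\cite{mgt} imports an inequality from \cite{rs}, where the intermediate
iterate is projected, but the update printed in \cite{mgt} omits the
projection. We prove the tracking theorem with the projection and refute
it without. The variants for inelastic and controllable customers
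\cite[Thms.~IV.2 and IV.3]{mgt} are not treated.

The bounds themselves are known, since the update of \cite{mgt} is
optimistic follow-the-regularized-leader (FTRL). The earlier proofs that we
know take three routes. In \cite{my,sals}, following \cite{rs0}, one
introduces a second sequence of minimizers that see the current gradient,
splits each day's regret into three terms, and treats two of them by
induction and the third separately. The analyses in \cite{rs,ml} use the
same split together with three-point identities for Bregman divergences.
In \cite{sl}, the potential is the conjugate of the regularizer, and
obtaining the present bound requires the duality between strong convexity
and smoothness. The shortest route, and the closest to ours, is that of
\cite{jgs} and \cite[Sec.~7.12]{o}. It first establishes a regret
decomposition for FTRL with changing regularizers (see also \cite{mc}),
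then absorbs the predictions into the regularizers, and finally regroups
them and estimates each summand by strong convexity.

We keep only that last estimate, which is standard. Applying it to
$\Phi_k$ makes the steps before it unnecessary. The gain is thus a shorter
argument for a fixed step size, not a new principle: using the current
action as the comparator for the earlier days is the be-the-leader idea
\cite{kv}, which also drives the induction in \cite{my}. Path-length
bounds go back to \cite{z,hw} and, for OMD, to \cite{jrss}. That
unprojected updates fail to track is known for linear costs
\cite[Thm.~2]{jc}, and occasional projection as a remedy is studied in
\cite{mi1,mi2}.

Section~\ref{s2} recalls the model and Section~\ref{s3} states the main
results. Section~\ref{s4} treats tracking, Section~\ref{s5} gives the two
examples, and Section~\ref{s6} concludes. The proofs are in the Appendix
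and use no result from the papers cited above.

\section{Problem Formulation}\label{s2}

There are $N$ customers, and each day has $T$ time slots. On day $k$,
customer $i$ chooses a charging profile $x_i^k$ in the set
\[
\F_i:=\Big\{x\in\R^T:\ x_i^{\rm low}\le x\le x_i^{\rm up},\
\sum_{t=1}^T x(t)=S_i\Big\},
\]
which is assumed to be nonempty. The base load $D^k\in\R^T$ is not known
in advance. With $x^k=(x_1^k,\dots,x_N^k)$, the total load and the
company's cost are
\[
p^k:=D^k+\sum_{i}x_i^k,\qquad
c_u^k(x):=\Big\|D^k+\sum_i x_i\Big\|_2^2 .
\]
Customer $i$ pays $c_i^k(x_i^k)$, where $c_i^k$ is convex and
differentiable and may depend on the base load and on the other customers'
choices. She learns its gradient only when the day is over.

\section{Online Learning Framework}\label{s3}

One formulation covers both a customer, whose feasible set is $\F_i$, and
the company, whose feasible set is $\F_1\times\dots\times\F_N$. We
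therefore omit the subscripts $i$ and $u$ until they are needed.

Let $\F\subset\R^n$ be nonempty, compact, and convex, and let
$c^1,c^2,\dots$ be convex and differentiable. Let $L:\R^n\to\R$ be
differentiable and $1$-strongly convex for a norm $\|\cdot\|$ with dual
$\|\cdot\|_*$, that is,
\begin{equation}\label{sc}
\begin{split}
D_L(y,x)&:=L(y)-L(x)-\ip{\nabla L(x)}{y-x}\\
&\ \ge\tfrac12\|y-x\|^2 .
\end{split}
\end{equation}
Any other modulus is covered by rescaling the norm. The choice made in
\cite{mgt} is $L=\frac12\|\cdot\|_2^2$. Given $\eta>0$, a starting point
$h^1$, and arbitrary predictions $M^k$ of the gradients
$g^k:=\nabla c^k(x^k)$, the update of \cite{mgt} is, for $k\ge1$,
\begin{align}
x^k&=\argmin_{x\in\F}\ \eta\ip{M^k}{x}+D_L(x,h^k),\label{play}\\
\nabla L(h^{k+1})&=\nabla L(h^k)-\eta g^k.\label{lazy}
\end{align}
The regret after $K$ days is
\[
R(K):=\sum_{k=1}^Kc^k(x^k)-\min_{y\in\F}\sum_{k=1}^Kc^k(y),
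\]
and we abbreviate
\[
P:=\max_{\F}L-\min_{\F}L,\qquad
e_k:=\frac\eta2\|g^k-M^k\|_*^2 .
\]

The point $h^1$ is left unspecified in \cite{mgt}. A bound in terms of $P$
needs some condition on it, because a distant $h^1$ can hold $x^k$ at a
bad vertex for arbitrarily long. We call $h^1$ \emph{standard} if it
minimizes $L$ over $\F$, or if $\ip{\nabla L(h^1)}{\cdot}$ is constant on
$\F$. For the Euclidean $L$, the second case includes $h^1=0$ and the flat
profile $S_i/T$ with which \cite[Algorithm~1]{mgt} starts.

\subsection{Convergence Results}

The following statement contains both halves of
\cite[Prop.~III.1]{mgt}.

\begin{proposition}\label{main}
For every $h^1$ and every $y\in\F$, the iteration
\eqref{play}--\eqref{lazy} satisfies
\begin{equation}\label{lin}
\sum_{k=1}^K\ip{g^k}{x^k-y}\le
\frac{D_L(y,h^1)-D_L(x^1,h^1)}{\eta}+\sum_{k=1}^Ke_k .
\end{equation}
If $h^1$ is standard, then
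\begin{equation}\label{static}
R(K)\le\frac P\eta+\frac\eta2\sum_{k=1}^K\|\nabla c^k(x^k)-M^k\|_*^2 .
\end{equation}
\end{proposition}

With bounded prediction errors and $\eta=\Theta(1/\sqrt K)$, the right
side of \eqref{static} is $O(\sqrt K)$. Hence
$\limsup_{K\to\infty}R(K)/K\le0$. Since regret can be negative, this is
the usual meaning of vanishing average regret, and it is how we read the
convergence claims of \cite{mgt}.

\subsection{Design of the Pricing Function}

The price proposed in \cite{mgt} is
\begin{equation}\label{price}
c_i^k(x_i)=\Big\langle\tfrac12x_i+\sum_{j\ne i}x_j^k+D^k,\ x_i\Big\rangle .
\end{equation}
Its gradient at $x_i^k$ is the total load $p^k$, so the company has only
$p^k$ to publish.

\begin{proposition}\label{align}
Suppose that each customer is charged \eqref{price} and runs
\eqref{play}--\eqref{lazy} from a standard starting point. Then the
company's regret satisfies
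\begin{equation}\label{company}
R_u(K)\le\sum_{i=1}^N\bigg[\frac{2P_i}{\eta_i}
+\eta_i\sum_{k=1}^K\|p^k-M_i^k\|_*^2\bigg].
\end{equation}
Its average regret therefore vanishes if the base loads and predictions
are bounded and each $\eta_i$ is $\Theta(1/\sqrt K)$.
\end{proposition}

For Euclidean regularizers, $\eta_i=2\eta_u$, and
$M_u^k=2(M_1^k,\dots,M_N^k)$, the bound \eqref{company} is exactly
\eqref{static} for the company. This gives \cite[Prop.~III.2]{mgt}. Our
proof does not match the customers' iterates with those of a central
algorithm, so the customers need not share a step size.

\section{Extensions}\label{s4}

Let $x^{k*}$ minimize $c^k$ over $\F$ for $k\le K$, and put
$x^{K+1*}:=x^{K*}$. The tracking regret and the path length are
\begin{align*}
R^{\rm tracking}(K)&:=\sum_{k=1}^K\big[c^k(x^k)-c^k(x^{k*})\big],\\
V_K&:=\sum_{k=1}^K\|x^{k*}-x^{k+1*}\| .
\end{align*}
In the OMD algorithm of \cite{rs}, the step \eqref{lazy} is replaced by
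its projected form
\begin{equation}\label{proj}
h^{k+1}=\argmin_{y\in\F}\ \eta\ip{g^k}{y}+D_L(y,h^k).
\end{equation}
For the Euclidean $L$, this projection splits over the customers and
requires no extra communication. Denote the tangent plane of $L$ at $h^k$
by
\[
\ell_k(y):=L(h^k)+\ip{\nabla L(h^k)}{y-h^k}.
\]

\begin{theorem}\label{track}
Let $x^k$ be given by \eqref{play}. Suppose that day $K$ uses
\eqref{proj} and that each earlier day uses either \eqref{lazy} or
\eqref{proj}. Then, for every $h^1$,
\begin{equation}\label{tb}
\begin{split}
R^{\rm tracking}(K)\le{}&\frac1\eta
\big[\ell_{K+1}(x^{K+1*})-\ell_1(x^{1*})\big]\\
&+\frac{V_K}\eta\max_{k\le K}\|\nabla L(h^k)\|_*+\sum_{k=1}^Ke_k .
\end{split}
\end{equation}
If every day uses \eqref{proj}, $h^1$ is fixed, the prediction errors are
bounded, and $\eta=\Theta(1/\sqrt K)$, then
$R^{\rm tracking}(K)=O\big(\sqrt K\,[1+V_K]\big)$.
\end{theorem}

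With $\ell_1$ and $\ell_{K+1}$ written out, \eqref{tb} is term for term
the bound of \cite[Thm.~IV.1]{mgt}. The proof applies to any comparators
in $\F$, and also to $x^{K+1*}\ne x^{K*}$ if the maximum is taken over
$k\le K+1$. Note that $h^{K+1}$ has no effect on $x^1,\dots,x^K$. So
\eqref{tb} holds for the very profiles generated in \cite{mgt}, provided
that this one point is projected. The rate, however, needs projections
along the way.

\section{Numerical Examples}\label{s5}

We show that both assertions of Theorem~\ref{track} fail if \eqref{lazy}
is used on every day. Take $N=1$, $T=2$, the company's cost, the Euclidean
$L$, $M^k=0$, $h^1=(1,1)$, and
\[
\F=\{(1+s,1-s):\ |s|\le1\}.
\]

First, let $D^k=0$ for all $k$. Then $x^k=x^{k*}=(1,1)$, $g^k=(2,2)$, and
$h^{K+1}=(1-2\eta K)(1,1)$. The tracking regret is zero. The right side of
\eqref{tb} is $-4\eta K^2+4\eta K$, which is negative for $K\ge2$.

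Next, let $K=2m$, with $D^k=(0,4)$ for $k\le m$ and $D^k=0$ afterwards.
The optimal $s$ is $1$ in the first half and $0$ in the second, so
$V_K=\sqrt2$. Put $w^k=(h^k(1)-h^k(2))/2$. The parameter $s^k$ of $x^k$ is
the point of $[-1,1]$ nearest to $w^k$. We have $w^1=0$ and
\[
w^{k+1}-w^k=\begin{cases}
2\eta(2-s^k)\ge2\eta,&k\le m,\\
-2\eta s^k\ge-2\eta,&k>m.
\end{cases}
\]
Thus $w^k\ge2\eta(K+1-k)$ for $k>m$, and $s^k=1$ on all but at most
$1/(2\eta)$ of the last $m$ days. Each such day contributes $2$ to the
tracking regret, and no day contributes a negative amount. Hence
$R^{\rm tracking}(K)\ge K-1/\eta$, which is linear in $K$ for
$\eta=\Theta(1/\sqrt K)$. This is the mechanism of \cite[Thm.~2]{jc},
realized in the charging model.

\section{Conclusion}\label{s6}

The main guarantee of \cite{mgt} follows from one use of strong convexity
per day, applied to the regret as a function of the comparator. Summing
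the resulting inequality over customers gives the pricing result. Summing
it over the intervals between projections gives the corrected tracking
theorem.

\appendices

\section{Proof of Proposition \ref{main}}

For $k\ge0$, let
\[
\Phi_k(y):=\sum_{j=1}^k\ip{g^j}{x^j-y}-\frac1\eta D_L(y,h^1).
\]
By \eqref{lazy},
$\nabla\Phi_k(y)=\frac1\eta\big(\nabla L(h^k)-\nabla L(y)\big)-g^k$ for
$k\ge1$. The first-order optimality condition for \eqref{play} therefore
reads $\ip{\nabla\Phi_k(x^k)}{y-x^k}\le\ip{M^k-g^k}{y-x^k}$ for $y\in\F$.
Since $\Phi_k+L/\eta$ is affine, \eqref{sc} gives
\begin{align*}
\Phi_k(y)&\le\Phi_k(x^k)+\ip{M^k-g^k}{y-x^k}-\frac{\|y-x^k\|^2}{2\eta}\\
&\le\Phi_{k-1}(x^k)+e_k ,
\end{align*}
because $\Phi_k(x^k)=\Phi_{k-1}(x^k)$ and $ab-b^2/(2\eta)\le\eta a^2/2$.
Iterating from $k=K$ down to $1$ yields
$\Phi_K(y)\le\Phi_0(x^1)+\sum_ke_k$, which is \eqref{lin}.

For \eqref{static}, convexity gives
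$c^k(x^k)-c^k(y)\le\ip{g^k}{x^k-y}$. The numerator in \eqref{lin} equals
$L(y)-L(x^1)$ if $\ip{\nabla L(h^1)}{\cdot}$ is constant on $\F$, and is
at most $L(y)-L(h^1)$ if $h^1$ minimizes $L$ over $\F$. In both cases it
is at most $P$.\hfill$\square$

\section{Proof of Proposition \ref{align}}

Every block of $\nabla c_u^k(x^k)$ equals $2p^k=2\nabla c_i^k(x_i^k)$. So,
for every feasible $y=(y_1,\dots,y_N)$,
\[
c_u^k(x^k)-c_u^k(y)\le2\sum_{i=1}^N\ip{\nabla c_i^k(x_i^k)}{x_i^k-y_i}.
\]
Sum over $k$ and apply \eqref{lin} to each customer, bounding the
numerator by $P_i$ as above. (Adding individual regrets to control a
convex potential is familiar from routing games \cite{bel}.)
\hfill$\square$

\section{Proof of Theorem \ref{track}}

Cut the days into blocks after each use of \eqref{proj}. Consider a block
$a,\dots,b$, and put $z:=h^{b+1}\in\F$. The profiles in this block are
those of \eqref{play}--\eqref{lazy} started at $h^a$, so \eqref{lin} gives
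\begin{equation}\label{b1}
\eta\sum_{k=a}^b\ip{g^k}{x^k-z}\le D_L(z,h^a)+\eta\sum_{k=a}^be_k .
\end{equation}
The function $\ell_{k+1}-\ell_k$ is affine with gradient
$\nabla L(h^{k+1})-\nabla L(h^k)$. Hence
\begin{equation}\label{b2}
\eta\ip{g^k}{z-x^{k*}}\le(\ell_{k+1}-\ell_k)(x^{k*})-(\ell_{k+1}-\ell_k)(z).
\end{equation}
Indeed, for $a\le k<b$ this is an equality by \eqref{lazy}, and for $k=b$
it is the first-order optimality condition for \eqref{proj}.

Add \eqref{b2} for $k=a,\dots,b$ to \eqref{b1}. The terms in $z$ cancel,
since $\ell_{b+1}(z)-\ell_a(z)=D_L(z,h^a)$. Summing over the blocks and
using the convexity of $c^k$, we obtain
\[
R^{\rm tracking}(K)\le\frac1\eta\sum_{k=1}^K(\ell_{k+1}-\ell_k)(x^{k*})
+\sum_{k=1}^Ke_k .
\]
Finally,
\begin{align*}
\ell_{k+1}(x^{k*})\le{}&\ell_{k+1}(x^{k+1*})\\
&+\|\nabla L(h^{k+1})\|_*\,\|x^{k*}-x^{k+1*}\|,
\end{align*}
where the last term is zero for $k=K$. The sum telescopes to \eqref{tb}.

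If every day uses \eqref{proj}, then all $h^k$ lie in the compact set
$\F\cup\{h^1\}$, on which $L$ and $\nabla L$ are bounded. With bounded
prediction errors, the right side of \eqref{tb} is then
$O\big((1+V_K)/\eta+\eta K\big)$, which gives the rate.\hfill$\square$

\end{document}
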